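# Planning with Log-Determinant Objective Functions in Fixed-Parameter Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Markov decision processes in which each state-action pair carries a $d\times d$ positive semi-definite matrix, and the goal is to maximize the expected log-determinant of the regularized sum collected on one trajectory. This objective is submodular, but the known approximation ratios for submodular planning deteriorate with the horizon. We compute a $(1-\varepsilon)$-approximation to the best history-dependent policy in time $(d/\varepsilon)^{O(d^2)}\,\mathrm{poly}(n)$, where $n$ is the input length and the degree of the polynomial is an absolute constant. The transitions and the regularizer are arbitrary. The exponent $d^2$ is optimal up to a constant factor under the randomized Exponential Time Hypothesis. The algorithm rests on the fact that the optimal value function is approximately supported from below by logarithms of low-degree polynomials.

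## 1 Introduction

Wang et al. (2020) introduced submodular MDPs, in which a trajectory of length $H$ is scored by a monotone submodular function, and gave an $O(H)$-approximation. The best published ratios are now $O(H^\delta)$ in polynomial time, for any fixed $\delta>0$, and $O(\log H)$ in quasi-polynomial time (Rohwedder and Zenklusen, 2026). These results treat the objective as a black box. However, Wang et al. model both of their motivating applications, and run all of their experiments, with one particular objective:
$$\ln\det\Big(\lambda I+\sum_{h=1}^H r(s_h,a_h)\Big).$$
Here the $r(s,a)$ are $d\times d$ positive semi-definite (PSD) matrices. In their experiments $d$ is much smaller than the number of states, and $\lambda$ is tiny.

To see what this regime requires, consider an underwater vehicle that estimates $d$ coefficients of a temperature field while currents push it around at random. Each measurement adds a Fisher information matrix. The best next move depends on which directions in parameter space have been measured so far, so the vehicle has to react to the accumulated matrix.

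The obvious approach adds a discretization of that matrix to the state. Unfortunately, $d/2$ measurements chosen among $n$ can span $n^{\Omega(d)}$ different subspaces. For small $\lambda$, no two of the resulting matrices approximate each other spectrally. The dimension therefore ends up in the exponent of the size of the MDP.

This leads to the question of the paper: can one plan near-optimally for the log-determinant at a cost that is a fixed polynomial in the size of the MDP, times a factor that depends only on the dimension and the accuracy?

**Our Contributions.** The answer is yes. We normalize the objective so that the empty trajectory has value $0$, and let $n$ be the bit length of the input.

- We compute a $(1-\varepsilon)$-approximate policy in time $(d/\varepsilon)^{O(d^2)}\mathrm{poly}(n)$. For diagonal matrices the time is $(d/\varepsilon)^{O(d)}\mathrm{poly}(n)$ (Theorem 1).
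- The same bounds give additive error $\varepsilon$ when the entries of $r/\lambda$ are polynomially bounded. They also give an approximation scheme for the expected rank of the vectors collected by a policy (Corollaries 1 and 2).
- The exponents $d^2$ and $d$ are optimal up to constant factors under the randomized Exponential Time Hypothesis (Theorem 2).
- Two natural strengthenings are W[1]-hard: constant additive error for unrestricted $\lambda$, and any constant ratio when the determinant is replaced by the smallest eigenvalue (Theorems 3 and 4).

The contribution is theoretical. The constants in the exponents are large, and we report no experiments.

### 1.1 Related Work

**Submodular Planning.** Besides the results above, Chekuri and Pál (2005) gave a quasi-polynomial logarithmic approximation for deterministic transitions. Prajapat et al. (2024) showed that a nearly logarithmic loss is unavoidable for general submodular objectives, under a complexity assumption. De Santi et al. (2024) gave curvature-dependent guarantees. None of these yields an approximation scheme for the log-determinant.

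**Planning with Vector and Matrix Rewards.** The closest algorithm for stochastic transitions is that of Peng et al. (2025), which discretizes the accumulated reward. For the objective $\sum_i\ln(1+x_i)$ with rewards in $[0,1]^d$, it attains additive error $\varepsilon$ in time $O(|\mathcal S|^2|\mathcal A|(H^2d^2/\varepsilon)^d)$. This is our diagonal case with $\lambda=1$. Applied to full matrices, such a grid has size $(Hd/(\lambda\varepsilon))^{O(d^2)}$. Our bound removes both $H$ and $1/\lambda$ from the base of the exponential.

Vitus et al. (2012) and Atanasov et al. (2014) prune covariance matrices in deterministic sensor scheduling. Mutný et al. (2023) design experiments in Markov chains by optimizing a function of the visitation frequencies. That is suited to many episodes, whereas we score a single one.

**Determinant Maximization.** For a static selection under a matroid constraint, Brown et al. (2024) approximate monotone, concave, homogeneous criteria within $1-\varepsilon$ in time $n^{O(d\log d/\varepsilon^2)}$. This includes $\det^{1/d}$ and the smallest eigenvalue. Bansal and Xu (2026b) and Sun and Vondrák (2026) give recent polynomial-time approximations under partition constraints. Ohsaka (2022) proves parameterized hardness of determinant maximization, and Bansal and Xu (2026a) prove strong inapproximability of A- and E-design under partition constraints. Theorem 4 is a parameterized counterpart of the last result. These problems involve no random transitions and no adaptivity.

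**Other Related Work.** We borrow several ideas.

- Our sketch is a variant of online row sampling (Cohen et al., 2016). Braverman et al. (2021) studied the robustness of such sampling to adaptive inputs.
- Taking a high power to make the loss of an ellipsoidal approximation negligible is the device of Barvinok (2003).
- Counting updates by the growth of a determinant is the elliptical potential argument of linear bandits (Dani et al., 2008; Abbasi-Yadkori et al., 2011).
- Correcting optimistic values along simulated trajectories is the principle of real-time dynamic programming (Barto et al., 1995) and of optimistic constraint propagation (Wen and Van Roy, 2013).

Representative sets (Lovász, 1977; Fomin et al., 2016) and spectral spanners (Indyk et al., 2020) compress partial solutions against a fixed unknown completion. In an MDP the completion is random and adaptive, and the value is an expectation of a logarithm. The main new steps are Lemma 5, which recovers linear structure in this situation, and its use in a planner whose error does not accumulate over the horizon.

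## 2 Preliminaries

**Notations.** We write $\log$ for the base-2 logarithm and $\preceq$ for the PSD order. For $X\succeq I$, $W\succeq0$ and symmetric $\Delta$, define
$$g(X)=\log\det X,\qquad g(W\mid X)=g(X+W)-g(X),$$
$$\tau(W\mid X)=\operatorname{tr}(X^{-1}W),\qquad \|\Delta\|_X=\|X^{-1/2}\Delta X^{-1/2}\|_F.$$
The function $g$ is nonnegative, monotone and concave on $\{X\succeq I\}$. We also use the following standard facts. All proofs are in the appendix.

**Lemma 1.** Let $X,Y\succeq I$, $W\succeq0$ and $\tau=\tau(W\mid X)$.

(a) The quantities $g(W\mid X)$, $\tau(W\mid X)$ and $\|\Delta\|_X$ are nonincreasing in $X$.

(b) We have $g(W\mid X)\ge\log(1+\tau)$ and $\tau-\tau^2/2\le(\ln2)\,g(W\mid X)\le\tau$.

(c) If $Y\preceq cX$ with $c\ge1$, then $g(W\mid X)\le c\,g(W\mid Y)$.

(d) We have $\|W\|_X\le\tau$ and $\pm\Delta\preceq\|\Delta\|_X\,X$. In particular, $W\preceq\tau X$.

### 2.1 Episodic Planning with the Log-Determinant Objective

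The state space $\mathcal S$ is partitioned into levels $\mathcal S_1,\dots,\mathcal S_H$, with initial state $s_1$, and the action set is $\mathcal A$. A pair $e=(s,a)$ at level $h$ has a PSD reward $r(e)\in\mathbb Q^{d\times d}$ and a rational distribution $\mathcal P(e)$ on level $h+1$. Pairs at level $H$ lead to a terminal state $\bot$. These data and a rational $\lambda>0$ are given explicitly, using $n$ bits in total.

A policy may use the whole history and its own random coins. Its value is
$$f(\pi)=\mathbb E\Big[g\Big(I+\lambda^{-1}\sum_{h=1}^Hr(s_h,a_h)\Big)\;\Big|\;\pi\Big],\tag{1}$$
and $\mathrm{OPT}=\max_\pi f(\pi)$. The objective of Wang et al. equals $(\ln2)f(\pi)+d\ln\lambda$. It has the same optimal policies but can be negative, so ratios refer to (1).

Dividing the rewards by $\lambda$, we assume $\lambda=1$ unless stated otherwise. After this scaling, let
$$b=\Big\lceil\log\Big(2+\sum_e\operatorname{tr}r(e)\Big)\Big\rceil=O(n).$$
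Call a position $(i,j)$ with $i\le j$ *active* if $i=j$ or some reward is nonzero there. Let $m$ be the number of active positions, so that $d\le m\le d(d+1)/2$.

The optimal values, as functions of the accumulated matrix $Y\succeq I$, satisfy
$$V(\bot,Y)=g(Y),\qquad Q(e,Y)=\mathbb E_{s'\sim\mathcal P(e)}V(s',Y),\qquad V(s,Y)=\max_{e=(s,a)}Q(e,Y+r(e)).$$
Thus $\mathrm{OPT}=V(s_1,I)$. Equivalently,
$$Q(e,Y)=\max_\pi\mathbb E\,g(Y+W_\pi),\tag{2}$$
where $\pi$ ranges over policies for the levels after $e$, and $W_\pi$ is the random sum of the rewards that $\pi$ collects. The law of $W_\pi$ does not depend on $Y$. In particular, $Q(e,\cdot)$ is monotone.

### 2.2 Special Cases

**Measurement Selection.** The rewards are Fisher information matrices, and typically $m=d(d+1)/2$.

**Navigation.** The rewards are diagonal and record which of $d$ locations are visible. Here $m=d$.

**Expected Rank.** Each pair carries a list of vectors in $\mathbb Q^d$, and a trajectory is scored by the dimension of the span of its vectors. After rescaling, this is the limit of (1) as $\lambda\to0$.

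## 3 Optimistic Planning for Log-Determinant MDPs

We first replace the accumulated matrix by a sketch that changes only polylogarithmically many times. There are still far too many sketches to list, so we next construct upper bounds on $Q(e,\cdot)$ that can be substantially improved only a limited number of times. The algorithm finds these improvements by simulation.

Fix $\varepsilon\in(0,1/2]$ and set
$$\theta=\frac1{\lceil8/\varepsilon\rceil},\qquad\gamma=\frac\theta{2d},\qquad L=\frac{\lceil\log(2H)\rceil}\gamma,\qquad\eta=\frac{\theta^3}{10L},$$
$$G=d(L+b+1),\qquad K=\frac{2L}\eta+1+\frac{\lceil\log G\rceil}\gamma.$$
Note that $K=O(d^2\varepsilon^{-5}\log^2n)$, while $G$ may be polynomial in $n$.

### 3.1 Sketching the Accumulated Matrix

Call $X\succeq I$ *low* if $g(X)\le L$, and *high* otherwise. For a pair $e$, put $\tau=\tau(r(e)\mid X)$ and define a probability $p(e,X)$ as follows.

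- If $X$ is low and $\tau=0$, then $p(e,X)=0$.
- If $X$ is low and $\tau>0$, then $p(e,X)$ is the least number in $\{1,\frac12,\frac14,\dots\}$ that is at least $\min\{1,\tau/\eta\}$.
- If $X$ is high, then $p(e,X)=1$ when $g(r(e)\mid X)\ge\gamma\,g(X)$, and $p(e,X)=0$ otherwise.

When $p(e,X)>0$, let
$$X^e=X+r(e)/p(e,X).$$

The *sketch* starts at $X_0=I$. After the pair $e_h$ is played, the sketch *jumps* to $X_h=X_{h-1}^{e_h}$ with probability $p(e_h,X_{h-1})$. Otherwise $X_h=X_{h-1}$. A jump is *fractional* if its probability is less than $1$. Fractional jumps start from low sketches and satisfy
$$\tau(X^e-X\mid X)\le\eta.\tag{3}$$

A *sketch at level $h$* is any matrix obtainable from $I$ by jumps at pairs of increasing levels, all at most $h$. High sketches ignore small rewards. To account for these, define the *inflated sketch*
$$[X]_h=\begin{cases}X&\text{if $X$ is low},\\ h\,2^{\lceil\gamma g(X)\rceil}\,X&\text{if $X$ is high}.\end{cases}$$

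**Lemma 2.** Every jump increases $g$ by at least $\eta/2$. A sketch results from at most $K$ jumps, of which at most $2L/\eta+1$ start from low sketches. Every sketch $X$ at level $h$ satisfies $g(X)\le G$ and
$$g(X)\le g([X]_h)\le(1+\theta)g(X).$$

The next two lemmas compare the sketch with the true process. The first says that sketching loses only a second-order amount per jump.

**Lemma 3.** Let $X$ be a sketch at level $h-1$, let $e$ be a pair at level $h$, and let $p=p(e,X)$. Then
$$Q(e,[X]_{h-1}+r(e))\le p\,\big(Q(e,[X^e]_h)+\eta^2\big)+(1-p)\,Q(e,[X]_h).$$
Here and below, a term multiplied by $p=0$ is omitted.

The second says that a policy cannot gain much by watching the sketch and exploiting its errors.

**Lemma 4.** Every policy $\pi$, including one that observes the past sketches, satisfies
$$(1-\theta)\,\mathbb E\,g(X_H)\le(1+2\theta)f(\pi).$$

### 3.2 Upper Bounds from Polynomials

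Let $\alpha=\theta/(10K)$. For a positive integer $D$, put
$$N=\binom{dD+m}m,\qquad T=22N^2G.$$
Choose $D$ to be the least power of two with $\alpha^2D\ge\log(T+1)$. Since $N\le(dD+1)^m$, we have
$$D=\Big(\frac{d\log n}\varepsilon\Big)^{O(1)},\qquad N=\Big(\frac{d\log n}\varepsilon\Big)^{O(m)}.\tag{4}$$

Let $\mathcal Y$ be the set of symmetric matrices $Y\succeq I$ that are supported on the active positions and their transposes, and satisfy $\eta/2\le g(Y)\le2G$. By Lemma 2, it contains every inflated sketch other than $I$. Let $\phi(Y)\in\mathbb R^N$ list the monomials of degree at most $dD$ in the $m$ active entries of $Y$.

**Lemma 5 (Supporting Polynomials).** Let $e$ be a pair, and let $Y_0,\dots,Y_t\in\mathcal Y$ with $t\le T$. There is a polynomial $P(Y)=\langle c,\phi(Y)\rangle$, positive on $\mathcal Y$, with $\|c\|_2\le2^{2DG}$ and
$$\tfrac1D\log P(Y_0)\ge Q(e,Y_0)-\alpha g(Y_0),$$
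$$\tfrac1D\log P(Y_i)\le Q(e,Y_i)+\alpha g(Y_i)\qquad(1\le i\le t).$$

Up to scaling, $P$ is a product of $D$ determinants, one for each of $D$ sampled futures of the policy that is optimal at $Y_0$. The algorithm never computes $P$. Its existence lets us turn upper bounds at $Y_1,\dots,Y_t$ into an upper bound at $Y_0$ by linear algebra.

To keep all numbers rational, write $\bar g(Y)=\lceil Dg(Y)\rceil/D$. For each pair $e$ we store an $N\times N$ matrix $A_e$, initially $2^{-4DG}I$, and define
$$U_e(Y)=\min\left\{3G,\ \ \frac{\big\lceil\log\big(\phi(Y)^\top A_e^{-1}\phi(Y)\big)\big\rceil}{2D}+2\alpha\bar g(Y)\right\}.$$

**Definition 1 (Correction).** Suppose that $Y\in\mathcal Y$ and a number $y\ge Q(e,Y)$ satisfy $U_e(Y)>y+5\alpha\bar g(Y)$. The *correction* at $(e,Y,y)$ is the update
$$A_e\leftarrow A_e+4^{-k}\phi(Y)\phi(Y)^\top,\qquad k=\lceil D(y+\alpha\bar g(Y))\rceil.$$

**Lemma 6.** Any sequence of corrections contains at most $T$ corrections for each pair $e$. After any such sequence, $U_e(Y)\ge Q(e,Y)$ for all $e$ and all $Y\in\mathcal Y$.

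### 3.3 Implementation

It remains to say how to act given the bounds $U_e$, and how to find corrections.

**Planning between jumps.** The sketch is constant until its next jump, so planning up to that jump is an ordinary MDP problem. For a sketch $X$, compute backwards over the remaining levels
$$v_X(\bot)=\bar g([X]_H),\qquad q_X(e)=\mathbb E_{s'\sim\mathcal P(e)}v_X(s'),$$
$$v_X(s)=\max_{e=(s,a)}\Big\{p(e,X)\big(U_e([X^e]_h)+\eta^2\big)+\big(1-p(e,X)\big)q_X(e)\Big\}\qquad(s\in\mathcal S_h).\tag{5}$$
The *greedy policy* maintains the sketch with its own coins. In state $s$ with sketch $X$, it plays the first action that attains the maximum in (5).

**Lemma 7.** After any sequence of corrections, $q_X(e)\ge Q(e,[X]_h)$ for every pair $e$ and sketch $X$ at level $h$. Moreover, $v_I(s_1)\ge\mathrm{OPT}$.

**Finding corrections.** If the sketch jumps to $X$ at a pair $e$ of level $h$, we call $(e,X)$ a *checkpoint*. It is *loose* if
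$$U_e([X]_h)>q_X(e)+5\alpha\bar g([X]_h).$$
By Lemma 7, a loose checkpoint yields a correction at $(e,[X]_h,q_X(e))$.

**Handling rare rewards.** The optimum may come from events that simulation from $s_1$ would almost never see. We therefore start simulations at the *roots* $(e,I^e)$, one for each pair with $r(e)\ne0$. The first checkpoint of any trajectory is a root. Let $\rho=\theta\eta/(6GK)$.

> 1. Set $A_e=2^{-4DG}I$ for every pair $e$. Let $R=\lceil\log(100(|\mathcal S||\mathcal A|T+1))\rceil/\rho$.
> 2. From each root, simulate the greedy policy to the end of the episode $R$ times independently.
> 3. If some run contains a loose checkpoint $(e,X)$, possibly its root, choose one. Make the correction at $(e,[X]_h,q_X(e))$, where $h$ is the level of $e$, and return to Step 2.
> 4. Otherwise, output the greedy policy, represented by the matrices $A_e$.
>
> **Figure 1:** Optimistic planning for the log-determinant objective.

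**Lemma 8.** Suppose that, after some sequence of corrections, the greedy policy started at any root meets a loose checkpoint with probability at most $\rho$. Then the greedy policy started at $s_1$ satisfies $\mathrm{OPT}\le(1+5\theta)\,\mathbb E\,g(X_H)$.

Combining Lemmas 4, 6 and 8 gives the main result.

**Theorem 1.** The algorithm in Figure 1 runs in time $(d/\varepsilon)^{O(m)}\mathrm{poly}(n)$, where the polynomial does not depend on $d$ or $\varepsilon$. With probability at least $0.99$, its output $\pi$ satisfies
$$f(\pi)\ge(1-\varepsilon)\,\mathrm{OPT}.$$
The policy can be stored and executed within the same bound. During an episode it needs to remember at most $K$ earlier state-action pairs.

Running times count bit operations. They are expected times only because we sample exactly from rational distributions.

### 3.4 Special Cases

Theorem 1 has exponent $O(d^2)$ for measurement selection and $O(d)$ for navigation. It has two further consequences.

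**Additive Error.** An additive guarantee is unaffected by the normalization in (1), so it applies directly to the objective of Wang et al.

**Corollary 1.** A policy with $f(\pi)\ge\mathrm{OPT}-\varepsilon$ can be found with probability at least $0.99$ in time $(db/\varepsilon)^{O(m)}\mathrm{poly}(n)$. If the entries of $r/\lambda$ are at most $n^{O(1)}$ in absolute value, this is $(d/\varepsilon)^{O(m)}\mathrm{poly}(n)$.

**Expected Rank.** Theorem 1 allows an exponentially small regularizer, so it also covers the limiting objective.

**Corollary 2.** A policy whose expected rank is at least $1-\varepsilon$ times the optimum can be found with probability at least $0.99$ in time $(d/\varepsilon)^{O(d^2)}\mathrm{poly}(n)$.

## 4 Lower Bounds

In this section an algorithm may be randomized, must succeed with probability at least $0.99$, and must output a policy that can be executed within its own time bound. The randomized Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, no bounded-error algorithm solves 3-SAT on $\nu$ variables in time $O(2^{\delta\nu})$.

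**The Exponent.** The dependence on $1/\varepsilon$ in Theorem 1 has the right order.

**Theorem 2.** Under randomized ETH there is $c>0$ such that, for every fixed $d\ge2$, no algorithm finds a $(1-\varepsilon)$-approximate policy in time $(1/\varepsilon)^{cd^2}\mathrm{poly}(n)$. For diagonal rewards, none does so in time $(1/\varepsilon)^{cd}\mathrm{poly}(n)$. Both claims hold with one state per level and two actions.

**Additive Error.** The bound on $r/\lambda$ in Corollary 1 cannot be dropped.

**Theorem 3.** Unless W[1] has randomized fixed-parameter algorithms, no algorithm finds a policy with $f(\pi)\ge\mathrm{OPT}-1$ in time $F(d)\,\mathrm{poly}(n)$, for any computable $F$. This holds even if only one level has random transitions.

**Other Criteria.** Methods based on spectral approximation typically treat the determinant and the smallest eigenvalue alike. Theorem 1 has no such extension.

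**Theorem 4.** Replace the determinant in (1) by the smallest eigenvalue. Unless W[1] has randomized fixed-parameter algorithms, no algorithm achieves a constant approximation ratio in time $F(d)\,\mathrm{poly}(n)$, for any computable $F$. This holds even with one state per level.

## 5 Conclusion

For the log-determinant objective, planning in a stochastic MDP admits an approximation scheme in which the dimension stays out of the exponent of the input size. The exponent of $1/\varepsilon$ is optimal up to a constant factor. We leave open whether the search for loose checkpoints can be derandomized, and whether polynomials of much smaller degree give a practical planner.

## A Missing Proofs

### A.1 Proof of Lemma 1

(a) Inversion reverses the PSD order, which gives the claim for $\tau$. The claim for $g$ follows from
$$(\ln2)\,g(W\mid X)=\int_0^1\operatorname{tr}\big((X+uW)^{-1}W\big)\,du.$$
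For the norm, write $\|\Delta\|_X^2=\operatorname{tr}(X^{-1}\Delta X^{-1}\Delta)$ and replace the two copies of $X^{-1}$ one at a time.

(b) Let $\mu_i\ge0$ be the eigenvalues of $X^{-1/2}WX^{-1/2}$. Then $\tau=\sum_i\mu_i$ and $g(W\mid X)=\sum_i\log(1+\mu_i)$. Now use $\prod_i(1+\mu_i)\ge1+\tau$, the bounds $\mu-\mu^2/2\le\ln(1+\mu)\le\mu$, and $\sum_i\mu_i^2\le\tau^2$.

(c) By (a) and concavity, $g(W\mid Y)\ge g(W\mid cX)=g(W/c\mid X)\ge g(W\mid X)/c$.

(d) The Frobenius norm is at least the operator norm, and for a PSD matrix it is at most the trace. ∎

### A.2 Proof of Lemma 2

Consider a jump from a low $X$. By the minimality of $p(e,X)$, we have $\tau(X^e-X\mid X)>\eta/2$. By Lemma 1(b), $g$ increases by at least $\log(1+\eta/2)\ge\eta/2$. Hence at most $2L/\eta+1$ jumps start from low sketches. A jump from a high $X$ increases $g$ by at least $\gamma L\ge1$.

A low $X$ satisfies $X\preceq2^LI$, because all its eigenvalues are at least $1$. By (3) and Lemma 1(d), the sketch just after a fractional jump is at most $2^{L+1}I$. Every other jump adds an unscaled reward, and these belong to distinct pairs. Applying this after the last fractional jump, or from $I$ if there is none, gives
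$$X\preceq(2^{L+1}+2^b)I\preceq2^{L+b+1}I.$$
Thus $g(X)\le G$.

Each jump from a high sketch multiplies $g$ by at least $1+\gamma\ge2^\gamma$. Since $1\le g\le G$ on high sketches, there are at most $(\log G)/\gamma$ such jumps. The total is therefore at most $K$.

The last claim is trivial for low $X$. For high $X$,
$$0\le g([X]_h)-g(X)\le d\log(2H)+d\gamma g(X)\le d\gamma L+d\gamma g(X)\le\theta g(X).\qquad∎$$

### A.3 Proof of Lemma 3

Write $r=r(e)$.

Suppose $X$ is high. If $p=1$, then $[X]_{h-1}+r\preceq[X+r]_h$. If $p=0$, Lemma 1(b) gives $\tau(r\mid X)<2^{\gamma g(X)}$. Then $r\preceq2^{\lceil\gamma g(X)\rceil}X$ by Lemma 1(d), so $[X]_{h-1}+r\preceq[X]_h$. In both cases the claim follows from the monotonicity of $Q(e,\cdot)$.

Suppose $X$ is low. If $p=0$ then $r=0$, and if $p=1$ then $X+r=X^e\preceq[X^e]_h$. So assume $0<p<1$.

Fix $W\succeq0$, and put $Y=X+W$ and $u=\tau(r/p\mid Y)$. By (3) and Lemma 1(a), $u\le\eta$. By Lemma 1(b),
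$$g(r\mid Y)\le\frac{pu}{\ln2}\le p\,g(r/p\mid Y)+\frac{pu^2}{2\ln2}\le p\,g(r/p\mid Y)+p\eta^2.$$
Equivalently,
$$g(X+r+W)\le p\big(g(X^e+W)+\eta^2\big)+(1-p)\,g(X+W).$$
Take $W=W_\pi$ for a policy $\pi$ that attains $Q(e,X+r)$ in (2), and take expectations. By (2) and monotonicity, the two expectations on the right are at most $Q(e,[X^e]_h)$ and $Q(e,X)=Q(e,[X]_h)$. ∎

### A.4 Proof of Lemma 4

Let $\mathcal F_h$ be the history up to and including the choice of $e_h$, before the sketch's coin at level $h$ is tossed. Let $p_h=p(e_h,X_{h-1})$, let $\xi_h$ indicate a jump at level $h$, and let $J=\sum_h\xi_h$. Lemma 2 gives
$$J\le2g(X_H)/\eta.\tag{6}$$
Define
$$\hat r_h=r(e_h)\mathbf 1[p_h>0],\qquad M_h=I+\sum_{i\le h}\hat r_i,\qquad\Delta_h=X_h-M_h,\qquad Z_h=\|\Delta_h\|_{X_h}.$$
By monotonicity, $\mathbb E\,g(M_H)\le f(\pi)$.

*Step 1: the sketch rarely drifts.* The increment $\delta_h=\Delta_h-\Delta_{h-1}$ is zero unless $0<p_h<1$. In that case it equals $(\xi_h-p_h)r(e_h)/p_h$. By (3) and Lemma 1(d),
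$$\mathbb E[\delta_h\mid\mathcal F_h]=0,\qquad\|\delta_h\|_{X_{h-1}}\le\eta,\qquad\mathbb E\big[\|\delta_h\|^2_{X_{h-1}}\mid\mathcal F_h\big]\le p_h\eta^2.$$
Since $X_h\succeq X_{h-1}$, Lemma 1(a) gives $Z_h\le\|\Delta_{h-1}+\delta_h\|_{X_{h-1}}$. The norm $\|\cdot\|_{X_{h-1}}$ is Euclidean and is determined by $\mathcal F_h$. Hence
$$Z_h\le Z_{h-1}+\eta,\qquad\mathbb E[Z_h^2\mid\mathcal F_h]\le Z_{h-1}^2+p_h\eta^2.$$

Let $\sigma$ be the first $h$ with $Z_h>\theta$, or $H$ if there is none. Let $\mathcal B$ be the event $Z_\sigma>\theta$. The event $h\le\sigma$ is determined by $\mathcal F_h$, so summing the second inequality gives $\mathbb EZ_\sigma^2\le\eta^2\,\mathbb EJ$. By Markov's inequality and (6),
$$\Pr[\mathcal B]\le\frac{2\eta}{\theta^2}\,\mathbb E\,g(X_H)=\frac\theta{5L}\,\mathbb E\,g(X_H).\tag{7}$$

*Step 2: up to time $\sigma$.* If $h\le\sigma$, then $Z_{h-1}\le\theta$, so $M_{h-1}\preceq(1+\theta)X_{h-1}$. Also $\mathbb E[X_h\mid\mathcal F_h]=X_{h-1}+\hat r_h$. Concavity and Lemma 1(c) give
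$$\mathbb E[g(X_h)-g(X_{h-1})\mid\mathcal F_h]\le g(\hat r_h\mid X_{h-1})\le(1+\theta)\,g(\hat r_h\mid M_{h-1}).$$
Summing over $h\le\sigma$,
$$\mathbb E\,g(X_\sigma)\le(1+\theta)\,\mathbb E\,g(M_\sigma).\tag{8}$$

*Step 3: after time $\sigma$.* Write $X_H=X_\sigma+W+W'$, where $W'$ is the sum of the increments of the fractional jumps after $\sigma$, and $W$ is the sum of the other increments. Then $W\preceq M_H-M_\sigma$. Since $Z_\sigma\le\theta+\eta\le2\theta$, we have $M_\sigma\preceq(1+2\theta)X_\sigma$. By Lemma 1(c),
$$g(W\mid X_\sigma)\le(1+2\theta)\big(g(M_H)-g(M_\sigma)\big).$$

Now add the fractional increments to $X_\sigma+W$ in chronological order. The increment from level $h$ is added to a matrix that dominates $X_{h-1}$. By (3) and Lemma 1(a,b), it contributes at most $2\eta$. There are at most $2L/\eta+1$ such increments, so together they contribute at most $5L$. Outside $\mathcal B$ there are none, because $\sigma=H$. Therefore
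$$g(X_H)-g(X_\sigma)\le(1+2\theta)\big(g(M_H)-g(M_\sigma)\big)+5L\cdot\mathbf 1_{\mathcal B}.$$
Taking expectations and using (7) and (8),
$$\mathbb E\,g(X_H)\le(1+2\theta)\,\mathbb E\,g(M_H)+\theta\,\mathbb E\,g(X_H).\qquad∎$$

### A.5 Proof of Lemma 5

Let $\pi$ attain $Q(e,Y_0)$ in (2), and put $W=W_\pi$. Then $\mathbb E\,g(Y+W)\le Q(e,Y)$ for every $Y$, with equality at $Y_0$.

Let $W_1,\dots,W_D$ be independent copies of $W$, and define
$$P(Y)=2^{D\,\mathbb Eg(I+W)}\prod_{j=1}^D\frac{\det(Y+W_j)}{\det(I+W_j)}.$$
This is a polynomial of degree at most $dD$ in the active entries of $Y$, and it is positive on $\mathcal Y$. We have
$$\frac1D\log P(Y)=\mathbb E\,g(I+W)+\frac1D\sum_{j=1}^Dg(Y-I\mid I+W_j),$$
and the expectation of this quantity is $\mathbb E\,g(Y+W)$.

By Lemma 1(a), each term $g(Y-I\mid I+W_j)$ lies in $[0,g(Y)]$, however large $W_j$ is. By Hoeffding's inequality, each of the $t+1$ required inequalities fails with probability at most $\exp(-2\alpha^2D)\le(T+1)^{-2}$. So some outcome of $W_1,\dots,W_D$ satisfies all of them.

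It remains to bound the coefficients. The entries of $W_j$ are at most $2^b$ in absolute value. The coefficients of $\det(Y+W_j)$ therefore have $\ell_1$-norm at most $d!\,(1+2^b)^d\le2^G$, where we used $L\ge\log d$. This norm is submultiplicative. Moreover, $\det(I+W_j)\ge1$ and $g(I+W)\le d(b+1)\le G$. Hence $\|c\|_2\le\|c\|_1\le2^{2DG}$. ∎

### A.6 Proof of Lemma 6

Since $\alpha\le\eta/2$, every $Y\in\mathcal Y$ satisfies
$$\frac1D\le\frac{\log(T+1)}D\le\alpha^2\le\alpha g(Y).\tag{9}$$
In particular, $g(Y)\le\bar g(Y)\le(1+\alpha)g(Y)$.

*Number of corrections.* Consider a correction at $(e,Y,y)$, and write $\phi=\phi(Y)$. Just before the update, Definition 1 and (9) give
$$\log(\phi^\top A_e^{-1}\phi)>2D\big(y+3\alpha\bar g(Y)\big)-1\ge2k-3+4D\alpha\bar g(Y)\ge2k.$$
The update thus multiplies $\det A_e$ by $1+4^{-k}\phi^\top A_e^{-1}\phi\ge2$.

On the other hand, $k\ge0$ because $y\ge Q(e,Y)\ge0$. The entries of $Y$ are at most $2^{2G}$ in absolute value, so $\|\phi\|_2^2\le N2^{4dDG}$. After $t$ corrections for $e$,
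$$2^t\le\det\big(2^{4DG}A_e\big)\le\big((1+t)\,N\,2^{8dDG}\big)^N.$$
Using $\log(1+t)\le2\sqrt t$, $\log N\le N$ and $dD\le N$, we obtain
$$t\le2N\sqrt t+N^2+8N^2G\le t/2+3N^2+8N^2G.$$
Hence $t\le22N^2G=T$.

*Validity.* Suppose the corrections for $e$ so far used the matrices $Y_1,\dots,Y_t$ and the integers $k_1,\dots,k_t$. Fix $Y_0\in\mathcal Y$, and take $P$ and $c$ from Lemma 5. Then $0<P(Y_i)\le2^{k_i}$ for $1\le i\le t$, so
$$c^\top A_ec=2^{-4DG}\|c\|_2^2+\sum_{i=1}^t4^{-k_i}P(Y_i)^2\le T+1.$$
By Cauchy–Schwarz, $P(Y_0)^2\le(T+1)\,\phi(Y_0)^\top A_e^{-1}\phi(Y_0)$. Together with (9), this gives
$$Q(e,Y_0)\le\frac{\log P(Y_0)}D+\alpha g(Y_0)\le\frac{\log\big(\phi(Y_0)^\top A_e^{-1}\phi(Y_0)\big)}{2D}+2\alpha g(Y_0).$$
Finally, every future reward sum $W$ satisfies $g(Y_0+W)\le g(Y_0)+g(I+W)\le3G$, by Lemma 1(a). So $Q(e,Y_0)\le3G$ as well, and $Q(e,Y_0)\le U_e(Y_0)$. ∎

### A.7 Proof of Lemma 7

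We show by backward induction that $v_X(s)\ge V(s,[X]_{h-1})$ for every state $s$ at level $h$ and every sketch $X$ at level $h-1$. For $s=\bot$ and $h=H+1$, this holds because $\bar g\ge g$.

Assume the claim for level $h+1$. Averaging over the next state gives $q_X(e)\ge Q(e,[X]_h)$ for all pairs and sketches at level $h$. Now let $X$ be a sketch at level $h-1$. Lemma 6 gives $U_e([X^e]_h)\ge Q(e,[X^e]_h)$ whenever $p(e,X)>0$. By Lemma 3, the expression maximized in (5) is at least $Q(e,[X]_{h-1}+r(e))$. Maximizing over actions completes the induction.

The case $h=1$, $X=I$ gives $v_I(s_1)\ge\mathrm{OPT}$. ∎

### A.8 Proof of Lemma 8

Run the greedy policy from $s_1$, with $\xi_h$ and $J$ as in A.4. Put $\Phi_0=v_I(s_1)$ and $\Phi_h=q_{X_h}(e_h)$, so that $\Phi_H=\bar g([X_H]_H)$. When $\xi_h=1$, let
$$\omega_h=U_{e_h}([X_h]_h)-q_{X_h}(e_h),$$
and otherwise let $\omega_h=0$. The policy attains the maximum in (5), so
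$$\mathbb E\,\Phi_{h-1}=\mathbb E\big[\Phi_h+\omega_h+\eta^2\xi_h\big].$$
Summing over $h$ and applying Lemma 7,
$$\mathrm{OPT}\le\mathbb E\Big[\bar g([X_H]_H)+\eta^2J+\sum_h\omega_h\Big].\tag{10}$$

By Lemma 2 and (9), for every $h$,
$$\bar g([X_h]_h)\le(1+\alpha)(1+\theta)g(X_h)\le(1+2\theta)g(X_H).\tag{11}$$
This also holds when $X_h=I$, because $\bar g(I)=0$. It bounds the first term of (10). We bound the rest in three parts.

- By (6), $\eta^2J\le2\eta\,g(X_H)\le\theta g(X_H)$.
- By (11), a checkpoint that is not loose has $\omega_h\le10\alpha g(X_H)$. There are at most $K$ checkpoints, so these contribute at most $\theta g(X_H)$.
- A loose checkpoint has $\omega_h\le3G$, because $U_e\le3G$ and $q_X(e)\ge0$. The first checkpoint, if there is one, is a root. Given that root, the rest of the run has the law of a simulation from it. So loose checkpoints contribute in expectation at most
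$$3GK\rho\Pr[J\ge1]\le3GK\rho\cdot\frac{2\,\mathbb E\,g(X_H)}\eta=\theta\,\mathbb E\,g(X_H).$$

Substituting into (10) gives $\mathrm{OPT}\le(1+5\theta)\,\mathbb E\,g(X_H)$. ∎

### A.9 Proof of Theorem 1

*Approximation.* By Lemma 7 and induction, every update in Step 3 is a correction in the sense of Definition 1. By Lemma 6, Step 2 is executed at most $|\mathcal S||\mathcal A|T+1$ times.

Condition on the matrices at the start of one execution. If they violate the hypothesis of Lemma 8, the algorithm outputs them with probability at most $(1-\rho)^R\le2^{-\rho R}$. By a union bound over the executions, the output satisfies that hypothesis with probability at least $0.99$. In that case Lemmas 4 and 8 give
$$f(\pi)\ge\frac{1-\theta}{(1+2\theta)(1+5\theta)}\,\mathrm{OPT}\ge(1-8\theta)\,\mathrm{OPT}\ge(1-\varepsilon)\,\mathrm{OPT}.$$

*Running time.* One run of the greedy policy solves (5) at most $K+1$ times. Each solution evaluates the functions $U_e$ at most $|\mathcal S||\mathcal A|$ times. The number of runs, and hence the number of arithmetic operations, is polynomial in $n$, $1/\varepsilon$ and $N$.

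All numbers are rationals whose bit length is polynomial in the same quantities:

- An inflated sketch is an integer combination of $I$ and the rewards, with entries at most $2^{2G}$ in absolute value. All sketches therefore share a denominator of $O(n)$ bits.
- A correction has $0\le y<3G$, so $k=O(DG)$. This bounds the size of the entries of $A_e$ and their common denominator.
- The values of $U_e$ are multiples of $\alpha/(2D)$ in $[0,3G]$, and (5) is an ordinary backward induction on such data.
- Every rounded logarithm and every test in the definition of $p$ can be evaluated exactly by comparing powers of rationals, since $D$, $L$ and $1/\gamma$ are integers.

The total time is thus $\mathrm{poly}(n,1/\varepsilon,N)$. For every positive integer $j$, we have $(\ln n)^j\le j!\,n\le j^jn$. Applying this to (4) with $j=O(m)$, and using $m\le d^2$, gives $N\le(d/\varepsilon)^{O(m)}\,n$. This proves the time bound.

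Finally, the sketch is determined by the at most $K$ pairs at which it jumped. ∎

### A.10 Proofs of Corollaries 1 and 2

For Corollary 1, note that $\mathrm{OPT}\le d(b+1)$, and apply Theorem 1 with accuracy $\varepsilon/(d(b+1))$. If $b=O(\log n)$, the factor $b^{O(m)}$ is absorbed as in A.9.

For Corollary 2, scale the vectors to be integral. Let $r(e)$ be the sum of $ww^\top$ over the vectors $w$ of $e$, and let $b_0=\lceil\log(2+\sum_e\operatorname{tr}r(e))\rceil$.

Suppose the reward sum $W$ of a trajectory has rank $k$. The product of its nonzero eigenvalues is the sum of its $k\times k$ principal minors, and so is a positive integer. Each eigenvalue is at most $2^{b_0}$. Hence, for every integer $\Lambda\ge0$,
$$k\Lambda\le g(I+2^\Lambda W)\le k(\Lambda+b_0+1).\tag{12}$$
Apply Theorem 1 with accuracy $\varepsilon/2$ and $\lambda=2^{-\Lambda}$, where $\Lambda=\lceil2(b_0+1)/\varepsilon\rceil$. The new input has length $\mathrm{poly}(n,1/\varepsilon)$. By (12), the ratio for the expected rank is at least $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$. ∎

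### A.11 Proof of Theorem 2

In the remaining proofs, $\mathbf u_i$ denotes a standard basis vector.

In 1-in-3-SAT, we are given $\mu$ clauses of three literals on $\nu\le3\mu$ variables, and seek an assignment with exactly one true literal in each clause. Under randomized ETH, there is $\delta>0$ such that this problem has no bounded-error algorithm with time $O(2^{\delta\mu})$. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the linear-size reduction from 3-SAT (Schaefer, 1978).

For general rewards, let $k=\binom d2$, and let $\Sigma_1,\dots,\Sigma_k$ be the matrices $\mathbf u_i\mathbf u_{i'}^\top+\mathbf u_{i'}\mathbf u_i^\top$ with $i<i'$. For diagonal rewards, let $k=\lfloor d/2\rfloor$ and $\Sigma_j=\mathbf u_{2j-1}\mathbf u_{2j-1}^\top-\mathbf u_{2j}\mathbf u_{2j}^\top$.

Split the clauses into $k$ groups of size at most $\beta=\lceil\mu/k\rceil$. If group $j$ consists of $C_0,C_1,\dots$, define for each assignment $z\in\{0,1\}^\nu$
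$$E_j(z)=\sum_t4^t\big(\#\{\text{true literals of }C_t\}-1\big).$$
By uniqueness of base-4 expansions, $z$ is a solution if and only if all $E_j(z)$ vanish. Grouping the literals by variable, and assigning the constant term to the first variable, we can write $E_j(z)=\sum_iE_{j,i}(z_i)$ with integers $|E_{j,i}(a)|\le4^\beta$.

The MDP has $\nu$ levels with one state each, and $\lambda=1$. At level $i$, action $a\in\{0,1\}$ has reward
$$d\,4^\beta I+\sum_jE_{j,i}(a)\Sigma_j,$$
which is PSD by diagonal dominance. The final matrix is $\Gamma I+\sum_jE_j(z)\Sigma_j$, where $\Gamma=1+\nu d4^\beta$. A solution has value $d\log\Gamma$.

If $E_j(z)\ne0$, the $2\times2$ principal block that supports $\Sigma_j$ has determinant $\Gamma^2-E_j(z)^2\le\Gamma^2-1$. The complementary block has trace $(d-2)\Gamma$, so its determinant is at most $\Gamma^{d-2}$. By Fischer's inequality, the determinant of a PSD matrix is at most the product of the determinants of two complementary principal blocks. So every non-solution has value at most $d\log\Gamma-\Gamma^{-2}$.

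Take $\varepsilon=1/(4d\Gamma^3)$. On a satisfiable instance, a $(1-\varepsilon)$-approximate policy loses at most $\Gamma^{-2}/4$ in expectation. One run of it therefore yields a solution with probability at least $3/4$, and solutions can be verified.

For fixed $d$, we have $1/\varepsilon\le2^{6\mu/k}\mathrm{poly}(\mu)$. A running time of $(1/\varepsilon)^{\delta k/12}\mathrm{poly}(n)$ would then solve 1-in-3-SAT in time $2^{\delta\mu/2}\mathrm{poly}(\mu)$, a contradiction. Since $k\ge d^2/4$ in the general case and $k\ge d/3$ in the diagonal case, $c=\delta/48$ works. ∎

### A.12 Proof of Theorem 3

We reduce from Multicolored Independent Set, which is W[1]-hard with parameter $k$ (see Cygan et al., 2015). The input is a graph with $k$ vertex classes of equal size and a nonempty set $E$ of edges between different classes. The task is to choose one vertex from each class so that no two are adjacent.

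Identify the vertices with the integers $1,2,\dots$, and let $d=2k$. To a vertex $x$ in class $i$, assign the vector $w_x=\mathbf u_{2i-1}+x\,\mathbf u_{2i}$. At level $i\le k$, the agent chooses a vertex $x$ of class $i$ and receives $w_xw_x^\top$. After level $k$, the MDP moves to a state labeled by a uniformly random edge $xy$, where every action has reward $(w_x+w_y)(w_x+w_y)^\top$.

The $k$ chosen vectors are linearly independent, and they span $w_x+w_y$ exactly when both $x$ and $y$ were chosen. So the expected rank is $k+1$ for an independent set, and at most $k+1-1/|E|$ for any other choice.

Define $b_0$ as in A.10, and take $\lambda=2^{-\Lambda}$ with $\Lambda=4|E|(d(b_0+1)+2)$. The instance has polynomial length. If a solution exists, (12) gives $\mathrm{OPT}\ge(k+1)\Lambda$. By (12) again, a policy that fails to choose a solution with probability at least $1/4$ has value at most
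$$(k+1)\Lambda-\frac\Lambda{4|E|}+d(b_0+1)\le\mathrm{OPT}-2.$$
Hence one run of a policy with value at least $\mathrm{OPT}-1$ finds a solution with probability at least $3/4$. ∎

### A.13 Proof of Theorem 4

We reduce from $k$-SUM, which is W[1]-hard with parameter $k$ (see Abboud et al., 2014). The task is to choose an integer $x_i$ from each of $k$ lists so that $\sum_ix_i=0$.

Let $x_{\max}$ be the largest absolute value in the lists, and let $C=kx_{\max}^2+2k+2$. For a target ratio $c\in(0,1)$, take the integer $\Gamma=\max\{C,\lceil2^{2/c}\rceil\}$. Let $\lambda=\Gamma^{-2}$ and $d=k+2$, with coordinates $0,\dots,k+1$.

At level $i\le k$, the agent chooses $x_i$ and collects the vector $\Gamma(\mathbf u_i-x_i\mathbf u_0)$. At one further level it collects the vectors $\mathbf u_0$ and $\Gamma(\mathbf u_{k+1}-\Gamma\sum_{i=1}^k\mathbf u_i)$. Each collected vector $w$ contributes the reward $ww^\top$.

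Let $B$ be the lower triangular matrix whose rows are these vectors. The value of the trajectory is $\log(1+\Gamma^2/\|B^{-1}\|^2)$, where $\|\cdot\|$ is the operator norm. The columns of $B^{-1}$ are
$$\Big(1,x_1,\dots,x_k,\Gamma\sum_ix_i\Big)^\top,\qquad\Gamma^{-1}\mathbf u_i+\mathbf u_{k+1}\ \ (1\le i\le k),\qquad\Gamma^{-1}\mathbf u_{k+1}.$$

If $\sum_ix_i\ne0$, then $\|B^{-1}\|\ge\Gamma$ and the value is at most $1$. If $\sum_ix_i=0$, then $1\le\|B^{-1}\|^2\le\|B^{-1}\|_F^2\le C$, and the value lies between $\log\Gamma$ and $3\log\Gamma$.

Suppose a solution exists, and a $c$-approximate policy chooses one with probability $q$. Then $3q\log\Gamma+1\ge c\log\Gamma$. Since $\log\Gamma\ge2/c$, this gives $q\ge c/6$. So $O(1/c)$ runs of the policy solve the instance with bounded error. ∎
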